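# Random Restarts with Biased Estimation Attain the Optimal Rate for Nonconvex Optimization on a Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Descent methods find an $\varepsilon$-stationary point of a smooth nonconvex function with $O(\varepsilon^{-2})$ oracle calls. Vavasis showed in 1993 that this rate can be improved on a cube of fixed dimension $d$, but the optimal rate has been known only for $d\le2$. We determine it for every $d\ge6$: up to logarithmic factors, the randomized complexity is $\varepsilon^{-2d/(d+4)}$.

The upper bound holds, and improves the best known exponent, for every $d\ge3$. It combines random restarts, a biased multilevel estimator that is used to escape shallow local minima, and variance reduced descent. For a sum of $n$ smooth functions and $d\ge4$, the method makes $\tilde O(n+\sqrt n\,\varepsilon^{-2d/(d+4)})$ component calls. The lower bound applies to all randomized algorithms. As an application, we obtain the rate $\tilde O(\varepsilon^{-12/7})$ for unconstrained problems in $\mathbb R^3$, so gradient descent is not optimal there.

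## 1 Introduction

We consider the finite-sum problem

$$\min_{x\in X}f(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad X=[0,D]^d,\tag{1}$$

where each $f_i$ is smooth and possibly nonconvex. Cost is measured in calls to the incremental first-order oracle (IFO).

Bi and Gunn [2019] asked whether biased estimation, together with enough randomness to escape local minima, can improve the convergence rate of nonconvex finite-sum optimization. In our normalization they state a bound of order $\min\{\varepsilon^{-4},n^{1/5}\varepsilon^{-2}\}$. No such improvement can hold uniformly in the dimension, because the rate $n+\sqrt n\,\varepsilon^{-2}$ of SPIDER and PAGE [Fang *et al.*, 2018; Li *et al.*, 2021] is optimal when $d$ is unrestricted [Peng *et al.*, 2026].

For a fixed number of parameters, faster rates do exist [Vavasis, 1993]. Finding the best one has remained open for $d\ge3$, even when $n=1$ [Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023]. There are three difficulties. First, random restarts control the volume of a sublevel set, while the cost of descent depends on its depth. Second, values of $f$ at distant points are expensive to compare when $n$ is large. Third, a deep valley of a smooth function must be wide, so the thin hidden paths of discrete lower bounds cannot be used directly.

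**Table 1:** The exponent $c$ in the complexity $\varepsilon^{-c}$ on the cube, ignoring logarithms.

| Result | General $d$ | $d=3$ | $d=4$ | $d=6$ |
|---|---|---|---|---|
| Gradient descent, SPIDER, PAGE | $2$ | $2$ | $2$ | $2$ |
| Vavasis [1993] | $2d/(d+2)$ | $6/5$ | $4/3$ | $3/2$ |
| Bubeck and Mikulincer [2020] | $(2d-2)/(d+1)$ | $1$ | $6/5$ | $10/7$ |
| **Upper bound (Theorem 1)** | $\mathbf{2d/(d+4)}$ | $6/7$ | $1$ | $6/5$ |
| **Lower bound (Theorem 2, $d\ge6$)** | $\mathbf{2d/(d+4)}$ | – | – | $6/5$ |
| Earlier lower bound, from $d=2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

**Contributions**

- We give a method with exponent $2d/(d+4)$ for every $d\ge3$. For $d\ge4$ it keeps the $\sqrt n$ dependence of variance reduction.
- We prove a matching lower bound in $\varepsilon$ for every $d\ge6$. This settles the randomized form of Vavasis's problem, up to logarithms, in all dimensions except $3$, $4$ and $5$.
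- We improve on gradient descent, SPIDER and PAGE for unconstrained problems in $\mathbb R^3$.

## 2 Preliminaries

Each component is $L$-smooth: $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for $x,y\in X$.

**Definition 1.** An IFO call takes $i\in[n]$ and $x\in X$ and returns $(f_i(x),\nabla f_i(x))$.

**Definition 2.** A point $x\in X$ is *$\varepsilon$-stationary* if $-\nabla f(x)$ is within distance $\varepsilon$ of the normal cone of $X$ at $x$.

This is the usual projected gradient criterion. In the interior it reads $\|\nabla f(x)\|\le\varepsilon$. By scaling, the proofs of both theorems take $L=D=1$ and $\varepsilon\le1/2$.

Positive constants $C,c$ depend only on $d$ and may change from line to line. The symbols $\tilde O,\tilde\Omega$ also hide powers of logarithms, with exponents depending only on $d$. We write $a_+=\max\{a,0\}$.

Besides the Hoeffding and Azuma inequalities, we use the following bound of Pinelis [1994]. A martingale in Euclidean space that starts at zero and has increments of norm at most $c_j$ satisfies $\mathbb P(\|M\|\ge t)\le2\exp(-t^2/(2\sum_jc_j^2))$.

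## 3 Related works

Vavasis [1993] runs gradient descent from the best point of a grid. Bubeck and Mikulincer [2020] instead place grids on separating hyperplanes. They also resolve $d=2$ up to logarithms. Hollender and Zampetakis [2023] remove the logarithm from that upper bound and treat the unconstrained plane. Chewi *et al.* [2023] study $d=1$. In unrestricted dimension, gradient descent is optimal [Carmon *et al.*, 2020].

Random sampling followed by descent is due to Aldous [1983] in discrete local search. Lower bounds for that problem hide a random path [Aldous, 1983; Aaronson, 2006; Zhang, 2009]. We use both ideas. Our algorithm applies Aldous's argument at a resolution much coarser than $\varepsilon$ and then explores a whole component of a sublevel set. Our lower bound hides the path in nested plateaus of different widths.

Our descent routine is SPIDER [Fang *et al.*, 2018], which uses the SARAH estimator [Nguyen *et al.*, 2017]. Our value estimator follows multilevel Monte Carlo [Heinrich, 2001] and nested variance reduction [Zhou *et al.*, 2018].

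## 4 Random restarts with biased estimation

Fix a failure probability $\delta\in(0,1/2]$ and put $\ell=\lceil C\log(n/(\varepsilon\delta))\rceil$. One parameter $h\in[\varepsilon^2,1]$ sets the tolerated error in function values. Increasing $h$ makes the global search cheaper and leaves more work to descent.

### 4.1 Descent analysis

Let $\eta=\varepsilon/5$. The routine $\mathrm{Descend}(x,H)$ takes at most $\lceil H/\eta^2\rceil$ steps and maintains a gradient estimate $v$. The estimate is exact at the start and after every $\lceil\sqrt n\rceil$ steps. At other steps we add to $v$ the mean of $\nabla f_i(x)-\nabla f_i(x_{\rm prev})$ over $\ell\lceil\sqrt n\rceil$ fresh uniform indices.

A step computes the projection $x^+=\Pi_X(x-v/3)$. If $\|x^+-x\|\le\eta$, the routine *halts* with output $x^+$. Otherwise it moves a distance $\eta$ towards $x^+$.

**Lemma 1.** *For $H\le6$, the routine makes $\tilde O(n+\sqrt nH/\varepsilon^2)$ calls. With probability at least $1-\delta/4$, the function $f$ decreases along the polygonal path of its moves, and one of the following holds:*

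- *it halts at an $\varepsilon$-stationary point of value at most $f(x)+\varepsilon^2$;*
- *it ends at a point of value at most $f(x)-H$.*

*Proof.* The cost is immediate. Between exact evaluations, the error of $v$ is a martingale whose squared increment bounds sum to at most $4\eta^2/\ell$. By Pinelis's inequality and a union bound, the error is at most $\eta$ at all steps with the stated probability.

The vector $-v-3(x^+-x)$ lies in the normal cone at $x^+$. Hence $\langle v,x^+-x\rangle\le-3\|x^+-x\|^2$. At a halt, this normal vector is within $5\eta$ of $-\nabla f(x^+)$, and the value rises by at most $3\eta^2/2$. During a move, the directional derivative is at most $-3\eta+\eta+\eta=-\eta$. So each move lowers $f$ by at least $\eta^2$. □

### 4.2 Biased estimator analysis

Let $s=2^{-J}$ be the largest power of two with $C\ell^2s^2\le h$. Let $k^*\ge0$ be minimal with $16^{k^*}\ge n$. For $0\le k\le k^*$, divide $X$ into closed dyadic *level-$k$ cells* of side $\min\{2^ks,1\}$. Level-$0$ cells are called *fine*. Two cells are adjacent if they intersect.

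For each $k<k^*$, draw a list $I_k$ of $16^k$ independent uniform indices. Given a fine cell $Q$, let $T_i^k$ be the first-order Taylor polynomial of $f_i$ at the centre of the level-$k$ cell containing $Q$. Define the affine function

$$\hat f_Q=\frac1n\sum_{i=1}^nT_i^{k^*}+\sum_{k<k^*}16^{-k}\sum_{i\in I_k}\big(T_i^k-T_i^{k+1}\big).\tag{2}$$

The *score* of $Q$ is $\phi(Q)=\min_Q\hat f_Q$. Let $x_Q$ be a vertex attaining it.

**Lemma 2.** *With probability at least $1-\delta/4$, every fine cell satisfies $|\hat f_Q-f|\le h$ on $Q$.*

*Proof.* The expectation of (2) is the Taylor polynomial of $f$ at the centre of $Q$, so the bias is at most $Cs^2$. On $Q$ we have $|T_i^k-T_i^{k+1}|\le C4^ks^2$. By Hoeffding's inequality and a union bound, every level's average is within $Cs^2\sqrt\ell$ of its mean at every vertex of every fine cell. These deviations are affine, so the bound holds on the whole cell. There are at most $\ell$ levels. □

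We cache all answers. The calls at the centre of a level-$k$ cell cost $O(16^k)$. To *scan* a level-$k$ cell is to compute the scores of all fine cells in it. Counting its ancestors and descendants, a scan costs $\tilde O(n+2^{kd})$.

### 4.3 Combining restarts, biased estimation and descent

Put $\nu=n$ for $d\ge4$ and $\nu=n^{5/4}$ for $d=3$. Choose

$$h=\min\Big\{1,\big(\varepsilon^2\sqrt{\nu/n}\big)^{4/(d+4)}\Big\},\qquad B=2n+\sqrt{\nu s^{-d}}.$$

---

**Algorithm 1.** Input: $x^0\in X$. If a call of Descend halts, return its output.

1. For each $k\le\min\{k^*,J\}$, scan $\lfloor B/(n+2^{kd})\rfloor$ independent uniform level-$k$ cells. Let $Q_0$ be a fine cell of least score among those seen. Call a fine cell *low* if its score is below $\phi_0:=\phi(Q_0)$.
2. Let $x$ be whichever of $x^0,x_{Q_0}$ has the smaller value of $f$. Set $x^1=\mathrm{Descend}(x,6h)$.
3. By breadth-first search, explore the connected component of low cells that contains $x^1$. Let $Q^*$ be a cell of least score in it.
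4. Run $\mathrm{Descend}(x_{Q^*},3h)$.

---

**Theorem 1.** *Let $d\ge4$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-stationary point of value at most $f(x^0)+\varepsilon^2/L$ after*

$$\tilde O\Big(n+\sqrt n\,(LD/\varepsilon)^{2d/(d+4)}\Big)$$

*IFO calls. For $d=3$, the same holds with $n^{4/7}$ in place of $\sqrt n$.*

*Proof.* Work on the event of Lemma 2 and on the events of Lemma 1 for both descents.

*Correctness.* Suppose step 2 does not halt. Then $f(x^1)\le\phi_0-5h$, so the cells containing $x^1$ are low. Moreover,

$$f(x_{Q^*})\le\phi(Q^*)+h\le f(x^1)+2h\le\min\{\phi_0-3h,\ f(x^0)\}.$$

Consider a continuous path from $x_{Q^*}$ on which $f\le f(x_{Q^*})+h$. Every fine cell that it meets has score at most $\phi_0-h$, and hence belongs to the explored component. Along the path, therefore,

$$f\ge\phi(Q^*)-h\ge f(x_{Q^*})-2h.\tag{3}$$

Thus no improvement larger than $2h$ is available, even by crossing barriers of height $h$. In particular, step 4 cannot descend by $3h$, so it halts.

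*Cost.* Step 1 costs $\tilde O(B)$. Fix the lists $I_k$, and rank the $M_k=(2^ks)^{-d}$ level-$k$ cells by the least score they contain. With $b\ge1$ uniform draws, the probability that more than $\ell M_k/b$ cells beat every drawn cell is at most $e^{-\ell}$. So, with probability at least $1-\delta/4$, for each sampled level $k$ at most

$$2\ell M_k(n+2^{kd})/B$$

level-$k$ cells contain a low cell. This bound is trivial when $b=0$.

Step 3 evaluates only low cells and their neighbours. Levels above $J$ cost $O(n)$ in total. The cost of step 3 is therefore at most

$$O(n)+\frac{C\ell s^{-d}}B\sum_k16^k\big(n2^{-kd}+1\big)=\tilde O\big(n+\nu s^{-d}/B\big)=\tilde O(B).$$

Adding the two descents gives $\tilde O(n+\sqrt\nu\,h^{-d/4}+\sqrt n\,h/\varepsilon^2)$. Substituting $h$ proves the bound. If the minimum defining $h$ equals $1$, this total is $\tilde O(n)$. □

## 5 A matching lower bound

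**Theorem 2.** *Let $d\ge6$ and $n\ge1$. A randomized algorithm that finds an $\varepsilon$-stationary point of every instance of (1) with probability at least $1/2$ needs $\tilde\Omega\big((LD/\varepsilon)^{2d/(d+4)}\big)$ IFO calls in the worst case, as $\varepsilon/(LD)\to0$.*

We take all components equal. For large $U$, we construct a function that needs $\tilde\Omega(U)$ queries on a long box of volume $O(U^{(d+4)/2})$. Its smoothness and the required accuracy are both $1$ up to logarithms. We then fold the box into a cube.

Write points as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and call $t$ *time*. The first $d-2$ coordinates of $y$ are *horizontal*, and the last is *vertical*. The function will decrease along a hidden path $y^*(t)$ and have a small gradient only near its end. The path crosses a sequence of plateaus. Each plateau contains a smaller hard instance and has a hidden exit.

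### 5.1 The hidden path

In this section, $U$ is sufficiently large, $\ell=\lceil\log U\rceil$ and $\theta=(d+2)/d$. Let $K$ be maximal with $U_0:=U^{\theta^{-K}}\ge\ell^{3d}$. Set $U_k=U_0^{\theta^k}$ and $r_k=\sqrt{U_k}$. Then $K=O(\log\ell)$, so both $C^K$ and $U_0$ are polylogarithmic in $U$.

At level $k\ge1$, write $u=U_{k-1}$ and $r=r_k$, and define $w=w_k$, $a=a_k$ and $S=S_k$ by

$$w^{d-1}=a^{d-2}r=r^d,\qquad S^{d-1}=ur^d.\tag{4}$$

Since $r^d=u^{(d+2)/2}$, we have

$$w_{k+1}^{d-1}=U_kr^d,\qquad r\ll w\ll a\ll S\ll w_{k+1},\qquad S\le u.\tag{5}$$

Each $\ll$ denotes a ratio that is a positive power of $u$. The last inequality holds exactly when $d\ge6$.

A *move* changes a quantity by at most $2S$ in each coordinate. It interpolates between the old and new values with weight

$$\psi(t)=\frac1r\int_{t-r}^t\min\{1,\sigma_+/(2S)\}\,d\sigma,$$

where $t$ is the time since the move began. A move finishes within time $3u$. Each coordinate has speed at most $1$ and acceleration at most $1/r$.

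A *level-$0$ block* lasts for time $U_0$, during which the path rests. A *level-$k$ block* lasts for time $U_k$ and consists of $m=\lfloor U_k/(21u)\rfloor$ equally long *stages*.

Suppose the block starts at $c_1$. Stage $j$ starts at

$$c_j=c_1+\operatorname{tri}(\xi_1+\dots+\xi_{j-1}).$$

The steps $\xi_j$ are uniform in $[-S,S]^{d-1}$. The coordinatewise triangle wave $\operatorname{tri}$ reflects $\mathbb R$ into $[-w_{k+1},w_{k+1}]$. During stage $j$ there is an axis-parallel box $B_k(t)$ centred at $c_j$. The stage has five phases, and each move is allotted time $3u$.

1. The box grows from a point to half-width $3w$ in one move. The path rests at $c_j$.
2. An independent level-$(k-1)$ block runs from $c_j$. It ends at some point $c_j+(e,e')$, where $e$ is horizontal.
3. Four moves occur in order. The path moves to $c_j+(e,0)$. The vertical half-width shrinks to $30r$. The horizontal half-widths grow to $3a$. The path moves to $c_j+(e+\zeta_j,0)$, with $\zeta_j$ uniform in $[-a,a]^{d-2}$.
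4. The path waits for a time $\tau_j$ uniform in $[0,u]$, then *departs* and moves straight to $c_{j+1}$. This phase lasts $4u$.
5. The path and box rest. This phase starts $20u$ after the stage began and lasts at least $u$.

All random choices are independent. By induction and (5), the path and boxes of a level-$k$ block stay within sup-distance $2w_{k+1}$ of its start. Thus every displacement above is at most $2S$ per coordinate. We also have two geometric properties.

**(G1)** From the start of phase 2 until departure, $B_k$ contains the $30r_k$-neighbourhood of the path and of all boxes of lower level.

**(G2)** The $30r_k$-neighbourhood of $B_k(t)$ always has volume at most $Cr_k^d$, by (4). Its shape at time $t$ is deterministic.

Put $W=w_{K+1}=U^{(d+2)/(2d-2)}$, so that $W\ll U\ll W^2$. Run a level-$K$ block from $0$ during $[0,U]$, and let the path rest at other times. Add an outermost box $B_{K+1}$ centred at $0$. During $[-13W,0]$, its half-width grows from $0$ to $12W$, with speed at most $1$ and acceleration at most $1/W$. Afterwards it is constant. We work on the domain

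$$|t|\le8U,\qquad\|y\|_\infty\le12W.$$

### 5.2 The hard function

For $p,q>0$, define a smooth minimum

$$p\sqcap q=\min\{p,q\}-\frac{3}{4(p+q)}\Big(\frac{p+q}3-|p-q|\Big)_+^2.$$

It equals $\min\{p,q\}$ when one argument is at least twice the other. Otherwise its partial derivatives are $\frac5{12}\mp\frac32z+\frac34z^2$, where $z=(p-q)/(p+q)$. It follows that:

- it is $C^1$, and its partial derivatives are nonnegative with sum in $[5/6,1]$;
- it lies between $\frac56\min\{p,q\}$ and $\min\{p,q\}$;
- its second derivatives are $O(1/(p+q))$, and vanish unless the arguments are within a factor $2$.

Let $\kappa=(5/6)^{K+1}$. Define the *bowl* $\beta$ and, for each box currently present, a *plateau* $P_k$:

$$\beta=\kappa+\|y-y^*(t)\|^2,\qquad P_k=8\Big(1+t'+(t'-20U_{k-1})_+^2+\operatorname{dist}(y,B_k(t))^2\Big).$$

Here $t'$ is the time since the current box $B_k$ was created. If the boxes present have levels $k,\dots,K+1$, set

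$$G=\beta\sqcap\big(P_k\sqcap(P_{k+1}\sqcap(\cdots\sqcap P_{K+1}))\big).\tag{6}$$

When no box is present, set $G=\beta$.

Give $P_k$, for $k\le K$, the *range* $30r_k$. Give the bowl range $30r_k$, where $k$ is the level of the innermost running block. There is one exception: from the start of phase 3 until departure, its range is $30r_{k-1}$. After time $U$ its range is $30r_K$. A term is *near* $(t,y)$ if the distance from $y$ to its box, or to $y^*(t)$ for the bowl, is less than its range.

**Lemma 3.** *For $t\ge0$, a term other than $P_{K+1}$ that is not near can be deleted from (6) without changing the value or gradient. The function $G$ is $C^1$, its gradient is $C^K$-Lipschitz, and $\|\nabla G\|^2\le C^KG$.*

*Proof.* Let $T$ be a term with range $30r_k$ that is not near. Let $A$ be the smooth minimum of the terms to its right in (6). These include $P_{k+1},\dots,P_{K+1}$. Choose the least $j\ge k$ with $y\in B_{j+1}$. That box is not in phase 5, so

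$$A\le P_{j+1}\le200U_j.$$

The distance defining $T$ is at least $30r_j$. For $j=k$ this is the assumption. For $j>k$ it follows from $y\notin B_j$ and (G1). Hence $T\ge900U_j>2A$, and $T\sqcap A=A$ locally.

At the end of a level-$k$ stage, $P_k\ge8u^2>900U_k$ everywhere. The same argument shows that removing it changes nothing locally.

When a plateau $P$ is created, $P\ge8\beta$, so locally $P\ge5\beta$. Then

$$\beta\sqcap(P\sqcap A)=\beta\sqcap A.$$

Indeed, either $A\le P/2$ and $P\sqcap A=A$, or both sides equal $\beta$. For the outermost plateau, read $A=\infty$. Thus $G$ is $C^1$ across all switching times.

Every term has a locally Lipschitz gradient and satisfies $\|\nabla T\|^2\le CT$. Its Hessian is bounded by $C(1+\text{distance}\times\text{acceleration})$. This is $O(1)$ for near terms, for a resting bowl and for $P_{K+1}$. By the chain rule and the properties of $\sqcap$, combining $j$ such terms gives a function $A$ with $\|\nabla A\|^2\le C^jA$ and $\|\nabla^2A\|\le C^j$ almost everywhere. □

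Let $\vartheta(t)=t$ for $t\le U$, and let $\vartheta'(t)=\max\{-1,1-(t-U)\}$ afterwards. Define

$$F(t,y)=G(t,y)-\lambda\vartheta(t),\qquad E=\{U\le t\le U+2,\ \|y-y^*(U)\|\le1\}.$$

**Lemma 4.** *For a suitable $\lambda=c^K$, we have $\|\nabla F\|_1\ge\lambda/2$ outside $E$.*

*Proof.* Write $\nabla G=\omega_0\nabla\beta+\sum_k\omega_k\nabla P_k$, and let $\omega=\sum_{k\ge1}\omega_k$. The weights are nonnegative and $\omega_0+\omega\ge\kappa$. We first show that

$$\partial_tG\ge8\omega-\|\nabla_yG\|_1.\tag{7}$$

The explicit dependence on $t'$ contributes at least $8\omega$. Motion in coordinate $i$ contributes at least $-|\partial_{y_i}T|$ to the time derivative of each term $T$, because speeds are at most $1$. It suffices to show that, whenever one such contribution is negative, all the derivatives $\partial_{y_i}T$ have a common sign.

If $y_i^*$ lies in the $i$-th interval of every box, each derivative is zero or has the sign of $y_i-y_i^*$.

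Otherwise, the path has left the innermost box in coordinate $i$, say to the right. All boxes are then at rest and $y_i^*$ is nondecreasing. Only the bowl can contribute negatively, and only where $y_i>y_i^*$. There all the derivatives are nonnegative. This proves (7).

Now assume $\|\nabla_yG\|_1<\lambda/2$.

Suppose $\|y-y^*\|^2\le\kappa$. Then $\beta\le2\kappa$, while the smooth minimum of the plateaus is at least $8\kappa$. So $G=\beta$ locally, and $|\partial_tG|\le\|\nabla_yG\|_1$. Outside $E$ we have $|\vartheta'|=1$ at such a point, which gives $|\partial_tF|\ge\lambda/2$.

Suppose instead that $\|y-y^*\|^2>\kappa$. Then $\|\nabla_y\beta\|\ge\sqrt\beta$. An argument of $\sqcap$ with positive weight is at most $12/5$ times the result. Hence $\omega_k>0$ implies $P_k\le C^KG\le C^K\beta$, and so

$$\|\nabla_yG\|\ge\sqrt\beta\,(\omega_0-C^K\omega).$$

Take $\lambda=c^K$ small enough. If $\omega<\lambda$, the right side is at least $\kappa^{3/2}/2\ge\lambda$, a contradiction. Thus $\omega\ge\lambda$, and (7) gives $\partial_tF\ge8\lambda-\lambda/2-\lambda$. □

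### 5.3 Query analysis

The *oracle of a block* answers a query $(t,y)$ with the values and gradients of the block's near terms, including those of its inner blocks. At a switching time it uses the later phase, except at the block's final time.

By Lemma 3, one query to the level-$K$ oracle simulates one query to $F$. For $t<0$ the function is deterministic, and for $t>U$ it suffices to query $(U,y)$.

A query *touches* a stage if its time lies in that stage and its true answer is nonempty. Fix a level $k$, and let $\mathcal F_j$ denote all random choices in stages before $j$. They determine those stages and $c_j$.

**Lemma 5.** *Fix a query $(t,y)$.*

*(a) Given $\mathcal F_j$ and the inner block of stage $j$, the probability that $t$ is after departure in stage $j$ and the bowl is near is at most $C\ell/u$.*

*(b) Let $k\ge2$. Given everything except the last step of that inner block, the probability that $t$ lies between the start of phase 3 and departure and the bowl is near is at most $C/u$.*

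*(c) Given $\mathcal F_j$, for $g\ge1$, the probability of touching a stage numbered at least $j+g$ is at most*

$$\pi(g):=C\ell\,(g^{-2}+m^{-1})/u.$$

*Proof.* A sum of $i$ independent uniforms on $[-S,S]$ has a unimodal density bounded by $C/(S\sqrt i)$. The preimages of a point under the triangle wave form two arithmetic progressions of spacing $4w_{k+1}$. Reflection therefore gives a density at most $C/(S\sqrt i)+C/w_{k+1}$. By (4) and (5), the conditional density of $c_{j+i}$ given $\mathcal F_j$ is at most

$$CS^{1-d}(i^{-2}+m^{-1}).\tag{8}$$

For $i=1$, its coordinates are independent, each with density at most $C/S$.

(a) Condition on $\tau_j$, and let $\sigma\ge0$ be the time since departure. Then

$$y^*=(1-\psi(\sigma))\big(c_j+(e+\zeta_j,0)\big)+\psi(\sigma)c_{j+1}.$$

If $\psi\ge1/2$, the randomness of $c_{j+1}$ bounds the probability by $C(r/S)^{d-1}\le C/u$.

Suppose $\psi<1/2$. Given $c_{j+1}$, the horizontal coordinates are within range with probability at most $C(r/a)^{d-2}=C/r$, by the randomness of $\zeta_j$. Since $2S\psi\ge\sigma-r$, the vertical coordinate is within range with probability at most $Cr/(r+\sigma)$. Averaging the product over $\tau_j$ gives at most

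$$\frac1u\int_0^{3u}\frac{C\,d\sigma}{r+\sigma}\le\frac{C\ell}u.$$

(b) The horizontal position is $e$ plus a fixed vector, and the range is $30\sqrt u$. The probability is at most

$$C(\sqrt u/S_{k-1})^{d-2}=Cu^{-\frac{(3d+2)(d-2)}{2(d+2)(d-1)}}\le C/u,$$

where the last step uses $d\ge6$.

(c) Suppose $t$ lies in stage $j+i$ with $i\ge g$. A touch requires one of two events. The first is that $y$ is within $30r$ of $B_k(t)$. By (G2) and (8), this has probability at most $C(i^{-2}+m^{-1})/u$.

The second is that the departed bowl is near. This requires $\|c_{j+i}-y\|_\infty\le3S$, which has probability at most $C(i^{-2}+m^{-1})$. Conditioning on $\mathcal F_{j+i}$ and applying (a) gives a further factor $C\ell/u$. □

Let $\mathsf H(p,Q,\gamma)$ be the following statement about a block: for every $j$ and every fixed value of $\mathcal F_j$, an algorithm making $Q$ queries touches a stage numbered at least $j+p$ with probability at most $\gamma$.

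The oracle *cut at $j$* answers truthfully before stage $j$ and gives empty answers from stage $j$ on. Runs against the cut and true oracles agree up to the first query that touches a suppressed stage. So the event that such a query occurs is the same in both runs.

**Lemma 6.** *For positive integers $R$ and $g$, the statement $\mathsf H(p,Q,2/\ell)$ implies*

$$\mathsf H\Big(R(p+g),\ \lceil(1-3/\ell)R\rceil Q,\ e^{-2R/\ell^2}+RQ\pi(g)\Big).$$

*Proof.* Fix the algorithm's randomness, and let it continue querying indefinitely. Put $j_i=j+i(p+g)$. In round $i=0,\dots,R-1$, answer with the oracle cut at $j_{i+1}$. End the round after $Q$ queries, or just after a nonempty answer from a stage numbered at least $j_i+p$, whichever comes first.

The history before round $i$ is determined by $\mathcal F_{j_i}$. Consider the next $Q$ queries that the algorithm would make against the oracle cut at $j_i+p$. They are determined by $\mathcal F_{j_i+p}$, and the actual queries of the round form an initial segment of them.

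By hypothesis, the round has full length $Q$ with probability at least $1-2/\ell$ given $\mathcal F_{j_i}$. By Azuma's inequality, at least $(1-3/\ell)R$ rounds have full length, except with probability $e^{-2R/\ell^2}$.

By Lemma 5(c), applied at $j_i+p$, one of these $Q$ queries touches a stage numbered at least $j_{i+1}$ with probability at most $Q\pi(g)$. If this happens in no round, then all answers were true and no stage numbered at least $j_R$ was touched. □

**Lemma 7.** *For $1\le k\le K$, there is an integer $q_k$ with $c^kU_k/U_0\le q_k\le U_k/U_0$ such that any algorithm making $q_k$ queries touches the last stage of a level-$k$ block with probability at most $1/\ell$.*

*Proof.* Put $q_0=1$ and argue by induction. We first prove $\mathsf H(1,q_{k-1},2/\ell)$. For $k=1$, this follows from Lemma 5(c).

For $k\ge2$, fix $\mathcal F_j$ and run the algorithm against an oracle that reports only the following near terms:

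- all terms in stages before $j$;
- the level-$k$ plateau of stage $j$, and its bowl during phase 1;
- all terms of the inner block of stage $j$, except in that block's last stage.

The first two items are determined by $\mathcal F_j$. By induction, the last inner stage is touched with probability at most $1/\ell$. The queries of this run are independent of the last inner step, of $(\xi_j,\zeta_j,\tau_j)$, and of the choices in later stages. Lemma 5 therefore bounds the probability of any other discrepancy from the true oracle by

$$C\ell q_{k-1}/u\le C\ell/U_0\le1/\ell.$$

Without a discrepancy, no later stage is touched. This proves the claim.

Now iterate Lemma 6, starting from $(p,Q)=(1,q_{k-1})$ and always taking $g=\lceil p/\ell\rceil$. While $m-1>\ell^8p^2$, take $R=\ell^3p$. Then apply the lemma once more with $R=\lfloor(m-1)/(p+g)\rfloor$.

Initially $m\ge\ell^6/22$. The inequality $m-1\ge\ell^5p/2$ thus holds initially, and every nonfinal application preserves it. So in each application,

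$$R\ge\ell^3,\qquad Rp\le\min\{\ell^8p^2,m\},\qquad Q\le pq_{k-1}.$$

Since $U_0\ge\ell^{18}$, the resulting failure probability is at most

$$e^{-2\ell}+C\ell^{11}q_{k-1}/u\le1/\ell.$$

Each nonfinal application replaces $p$ by at least $\ell^3p^2$, so there are $O(\log\ell)$ applications. The ratio $Q/p$ loses a constant factor in the first, and a factor $1-O(1/\ell)$ in each later one. The final $p$ lies in $[(m-1)/2,m-1]$. Hence the final $Q$ lies in $[cmq_{k-1},mq_{k-1}]$. Take $q_k=Q$ and $j=1$. □

If an algorithm outputs $(t,y)\in E$, the extra query $(U,y)$ touches the last stage. Finding a point of $E$ with probability $1/2$ therefore takes at least $q_K=\tilde\Omega(U)$ queries.

### 5.4 Folding the box into a cube

Call a function $F$ *admissible*, with half-widths $b_0,\dots,b_{d-1}$, parameters $\Lambda\ge1\ge\lambda_0$ and exceptional set $E\subset\prod_i[-b_i,b_i]$, if the following hold on $\prod_i[-4b_i,4b_i]$:

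- $|F|\le\Lambda W^2$, $\|\nabla F\|\le\Lambda W$, and $\nabla F$ is $\Lambda$-Lipschitz;
- $x_i\partial_iF\ge0$ whenever $|x_i|\ge b_i$;
- $\|\nabla F\|\ge\lambda_0$ outside $E$.

Our function is admissible with half-widths $(2U,3W,\dots,3W)$, $\Lambda=C^K$ and $\lambda_0=\lambda/(2d)$. The first condition follows from Lemma 3 and $G\le\beta\le CW^2$. The third is Lemma 4. For the second, the path and box centres stay within sup-distance $2W$ of zero. Also, $\partial_tF=-\lambda$ for $t\le-2U$ and $\partial_tF\ge\lambda$ for $t\ge2U$.

Put $N=(UW^{d-1})^{1/d}=U^{(d+4)/(2d)}$, so that $W\ll N\ll U$.

**Lemma 8.** *Let $F$ be admissible with $b_1=3W$ and $b_0\ge CN$. There is an admissible $F'$ with half-widths $(Cb_0W/N,\,2N,\,b_2,\dots,b_{d-1})$ and parameters $C\Lambda$ and $\lambda_0/2$. One query to $F$ simulates one query to $F'$. A map independent of $F$ sends the new exceptional set into $E$.*

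*Proof.* Write $b=3W$ and $b_0'=Cb_0W/N$. In the $(x_0,x_1)$-plane, take a smooth unit-speed serpentine curve $\gamma$ with nondecreasing first coordinate. It consists of segments of length $N$ parallel to the $x_1$-axis, spaced $Cb$ apart and joined by smooth U-turns. Both ends are rays parallel to the $x_0$-axis.

We can arrange that $|\gamma_1|\le N$, and that the folded portion contains the parameters $|t|\le b_0$, uses only $|t|\le2b_0$, and lies in $|x_0|\le b_0'-4b$. Taking the turns wide enough gives $\|\gamma''\|\le1/(10b)$ and $\|\gamma'''\|\le C/b^2$. It also makes

$$(t,\eta)\mapsto\gamma(t)+\eta\,\mathbf n(t)$$

injective for $|\eta|\le4b$, where $\mathbf n$ is the left unit normal. If $\mathbf e$ is the unit vector in direction $x_1$, then $\langle\mathbf n,\mathbf e\rangle=\gamma_0'\ge0$.

Let $\tilde F=F(t,\eta,x_2,\dots)+\Lambda(|\eta|-b)_+^2$. Let $\chi(\eta)$ be a smooth even cutoff at scale $b$, increasing from $0$ at $|\eta|=2b$ to $1$ at $|\eta|=3b$. In the tube $|\eta|\le4b$, define

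$$F'=(1-\chi)\tilde F+\chi\,\big(M+\operatorname{sign}(\eta)x_1\big).$$

Here $M=C\Lambda W^2$ is large enough that the last bracket exceeds $\tilde F$. Set $F'=M+x_1$ above the tube and $F'=M-x_1$ below it. The new domain uses only $|t|\le2b_0+4b_0'\le4b_0$, so $F'$ is well defined. The chain rule gives the size and smoothness bounds.

For $|\eta|\le2b$, the added quadratic cannot decrease $|\partial_\eta F|$. Hence $\|\nabla F'\|\ge\|\nabla F\|/2$ there.

For $\eta\ge2b$, the planar part of the gradient is $\alpha\mathbf n+\alpha'\gamma'+\chi\mathbf e$, where

$$\alpha\ge6(1-\chi)\Lambda W,\qquad|\alpha'|\le2(1-\chi)\Lambda W.$$

Its inner product with $\mathbf n+\mathbf e$ is at least $\chi+4(1-\chi)\Lambda W\ge1$. So $\|\nabla F'\|\ge1/2$. The case $\eta\le-2b$ is symmetric, and outside the tube the norm is $1$. The new exceptional set is therefore the image of $E$ in the tube.

It remains to check the sign conditions. For $i\ge2$, we have $\partial_iF'=(1-\chi)\partial_iF$ in the tube and $\partial_iF'=0$ outside it. Where $|x_0|\ge b_0'$, the tube is straight and the same identities hold for $i=0$, with $|t|\ge b_0$. Where $|x_1|\ge2N$, we have $F'=M+|x_1|$. □

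*Proof of Theorem 2.* Apply Lemma 8 to each of the $d-1$ short coordinates in turn. Before each application, $b_0\ge cU(W/N)^{d-2}=cN^2/W\gg N$. Afterwards all half-widths are $\Theta(N)$.

Map the box with these half-widths onto $[0,1]^d$ by a diagonal affine map, and divide the function by $C\Lambda N^2$. The result is $1$-smooth. By the sign conditions, $-\nabla f$ lies in the tangent cone at every boundary point. Its distance to the normal cone is therefore $\|\nabla f\|$ everywhere.

It follows that for $\varepsilon<c\lambda/(\Lambda N)$, every $\varepsilon$-stationary point identifies a point of $E$. Both $\Lambda$ and $1/\lambda$ are polylogarithmic, so we may take $U=\tilde\Omega(\varepsilon^{-2d/(d+4)})$. By Lemma 7, an algorithm making fewer than $q_K=\tilde\Omega(U)$ queries succeeds with probability at most $1/\ell<1/2$ on the random instance. Hence it does so on some fixed instance. □

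## 6 Application

Theorem 1 also applies to the unconstrained problem considered by Bi and Gunn.

**Corollary 1.** *Let the $f_i$ be $L$-smooth on $\mathbb R^3$, with $f(x^0)-\inf f\le\Delta$ and $\varepsilon^2\le L\Delta$. With probability at least $1-\delta$, a point with $\|\nabla f(x)\|\le\varepsilon$ can be found using*

$$\tilde O\big(n+n^{4/7}(L\Delta/\varepsilon^2)^{6/7}\big)$$

*IFO calls.*

*Proof.* Add $\mu\|x-x^0\|^2$ to every component, where $\mu=\varepsilon^2/(32\Delta)$. Apply Theorem 1 with smoothness $2L$ and accuracy $\varepsilon/2$, on the cube of side $18\Delta/\varepsilon$ centred at $x^0$.

The value guarantee gives $\mu\|x-x^0\|^2\le2\Delta$, so $\|x-x^0\|\le8\Delta/\varepsilon$. The output is therefore interior, and the added quadratic has gradient norm at most $\varepsilon/2$ there. □

For $n=1$ the rate is $\tilde O(\varepsilon^{-12/7})$. For general $n$, it improves on $n+\sqrt n\,L\Delta/\varepsilon^2$ once $L\Delta/\varepsilon^2$ exceeds $\sqrt n$ by a polylogarithmic factor.

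## 7 Discussion

For every fixed $d\ge6$ and fixed $n$, the randomized complexity of finding a stationary point on a cube is $\tilde\Theta\big((LD/\varepsilon)^{2d/(d+4)}\big)$. The optimal method tolerates value errors of size $\varepsilon^{8/(d+4)}$, far above the progress $\varepsilon^2$ of one descent step. It uses these cheap estimates to escape shallow local minima in the sense of (3), which leaves only a short descent.

Two questions remain open. For $d=3,4,5$ we improve the upper bound but do not prove it optimal. We also do not prove that the factor $\sqrt n$ is necessary in fixed dimension. Finally, the hidden factors grow exponentially with $d$, so these are results about oracle complexity and do not yield a training method for large networks.

## References

- S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.
- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
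- J. Bi and S. R. Gunn. A stochastic gradient method with biased estimation for faster nonconvex optimization. arXiv:1905.05185, 2019.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
- A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- Z. Li, H. Bao, X. Zhang and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
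- L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- S. Zhang. Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, 2009.
- D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
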